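# Capacity and Reliability Function of Blind User Identification for Massive MIMO Networks with Gaussian Channels and Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Base Station (BS) with $M$ antennas has recorded $N$ unknown data vectors from each of $K$ users and must decide who sent one further vector. We solve this problem to first order in the exponent for i.i.d. Gaussian channels and signals, any noise power $\sigma^2>0$ and $M/N\to\alpha\in(0,\infty)$. For $K=e^{MR+o(M)}$ the Bayes error probability is $e^{-ME(R)+o(M)}$, with an explicit function $E$. This function is positive below an explicit capacity $C$, and above $C$ the error probability tends to one. A blind classifier without tuning parameters attains $E(R)$ at every rate. It also achieves $C$ for every zero-mean, unit-power i.i.d. modulation with finite fourth moment. In contrast, the Nearest Convex Hull Classifier (NCHC) has capacity zero. It breaks down at $\log K\sim(\sqrt\kappa-1)\sqrt{M\log M}$, where $\kappa=1+(1+\sigma^2)^{-2}$, and the same expression is its two-user error exponent.

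## I. Introduction

When several applications share one radio front end, the BS may have to route signals which it cannot demodulate. In a massive Multiple Input Multiple Output (MIMO) system, the channel leaves a spatial signature on every received vector. Earlier transmissions can therefore identify a user, even though their content is unknown.

Bohnacker and Müller [1] formulated this task and proposed the NCHC [2] for it. They estimated its two-user accuracy by the replica method and a Gaussian approximation, and later proved the underlying spherical integral formula at high temperature [3]. They left open the limit $M\to\infty$, the scaling of the number of users, and the comparison with the Bayes classifier.

In this work all three questions are answered for the model of [1], with $\sigma>0$ and $N$ proportional to $M$. The number of identifiable users is $e^{MC+o(M)}$ (Theorem 1). The main result, Theorem 2, gives the exact Bayes error exponent at every rate, including the two-user case, and shows that a blind rule attains it. Hence ignorance of the noise power and of the channel statistics costs nothing in the exponent. The NCHC supports only $e^{\Theta(\sqrt{M\log M})}$ users, and Theorem 3 gives the constant. The proofs cover a class of rotationally invariant channels. For $\alpha>1$ the exact exponent requires a limiting spectrum that consists of one interval, which holds in the model of [1].

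For memoryless sources on finite alphabets, identification capacity was determined by Willems et al. [4], and universal classification from training data was treated by Gutman [5]. Our exponent has the form of the random coding exponent, and our classifier plays the role of Goppa's maximum mutual information decoder [6]. Those results rest on empirical distributions which become accurate. Here each user has of order $M^2$ unknown parameters, and these cannot be estimated consistently. For this regime, particular quadratic classifiers were designed in [7] and analyzed in [8]. We are not aware of an earlier determination of the Bayes exponent.

Our tool is the Krein spectral shift [9], which records how the test vector displaces the eigenvalues of a training sequence. In this variable the relevant exponents become integrals that can be optimized pointwise. The identities behind this are step-by-step sum rules in the sense of Killip and Simon [10]. The link between such rules and large deviations of spectral measures is due to Gamboa, Nagel and Rouault [11]. The converse uses a convexity argument which bounds the Bayes likelihood without evaluating the spherical integral that defines it. The capacity formula contains the shrinkage function of Ledoit and Péché [12].

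## II. Problem Formulation

### A. System Model

There are $K\ge2$ users. In the *i.i.d. model* of [1], the BS observes

$$Y_k=\tfrac1{\sqrt M}H_kX_k+\sigma W_k\in\mathbb R^{M\times N},\qquad y_0=\tfrac1{\sqrt M}H_lx_0+\sigma w_0 . \tag{1}$$

The channels $H_k$ are $M\times M$. All channel, signal and noise entries are independent $\mathcal N(0,1)$, and the sender $l$ is uniform on $\{1,\dots,K\}$.

More generally, let $\Sigma_1,\dots,\Sigma_K$ be independent copies of a random covariance matrix $\Sigma$. Given these and $l$, the columns of $Y_k$ are $\mathcal N(0,\Sigma_k)$, the vector $y_0$ is $\mathcal N(0,\Sigma_l)$, and all are independent. We assume:

**(A1)** The law of $\Sigma$ is invariant under orthogonal conjugation.

**(A2)** There is a compactly supported law $F$, not a point mass, with the following property. For every $c>0$ there are $\Lambda<\infty$ and $\epsilon_M\to0$ such that, for large $M$ and with probability at least $1-e^{-cM}$, we have $\|\Sigma\|\le\Lambda$ and the Empirical Spectral Distribution (ESD) of $\Sigma$ is within Lévy distance $\epsilon_M$ of $F$.

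**(A3)** $\Sigma\succeq\sigma^2\mathbb I$ for a fixed $\sigma>0$, and $M/N\to\alpha\in(0,\infty)$.

Let $t_1,t_2$ be the first two moments of $F$, and $\kappa=t_2/t_1^2>1$. In the i.i.d. model, $\Sigma=HH^T/M+\sigma^2\mathbb I$, and (A2) follows from Gaussian concentration [13]. There $F$ is the Marčenko–Pastur law shifted to $[\sigma^2,\sigma^2+4]$, so $t_1=1+\sigma^2$ and $\kappa=1+(1+\sigma^2)^{-2}$.

Logarithms are natural. The *rate* is $R=\lim M^{-1}\log K\in[0,\infty)$. Error probabilities $P_e$ are averaged over all random variables.

### B. An Intuition for Smallest Ellipsoids

For a wrong user, the principal axes of the training sequence are unrelated to $y_0$, so the energy of $y_0$ spreads evenly over them. For the sender, it is concentrated on the strong axes. An ellipsoid aligned with the sender's axes can therefore contain $y_0$ and still have small volume. We fit this ellipsoid to $y_0$ itself. Neighboring axes are forced to have equal length, which prevents overfitting.

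### C. The Classifiers

Let $A\succeq0$ be an $n\times n$ matrix with simple nonzero eigenvalues. This holds almost surely for the matrices used below. Sort the eigenvectors with nonzero eigenvalue by eigenvalue, and cut them into consecutive groups of size $\lceil\sqrt n\rceil$, the last possibly smaller. The kernel, if nontrivial, is one further group. Let $P_j$ be the projector onto group $j$, and $d_j$ its rank. Define

$$T(A,y)=\frac12\sum_jd_j\log\frac{\|y\|^2/n}{\|P_jy\|^2/d_j}\ \ge0 . \tag{2}$$

Among the ellipsoids $\{x:\sum_j\|P_jx\|^2/c_j\le n\}$ which contain $y$, the smallest has $c_j=\|P_jy\|^2/d_j$. Its volume is $e^{-T}$ times that of the ball of radius $\|y\|$.

The *Smallest Ellipsoid Classifier* (SEC) selects the $k$ that maximizes $T(Y_kY_k^T,y_0)$. After one singular value decomposition per user, it needs $O(M^2)$ operations per user and test vector.

The *Bayes classifier* knows the law of $\Sigma$. It maximizes $p(y_0|Y_k)$, the conditional density of a further vector from user $k$.

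The NCHC minimizes

$$D_k=\min_{v\in\Delta}\|y_0-Y_kv\|^2 , \tag{3}$$

where $\Delta$ is the probability simplex in $\mathbb R^N$.

## III. The Exponent Computations

Sections III-A to III-E assume (A1)–(A3). We write $Y=Y_l$, $\Sigma=\Sigma_l$, $S=YY^T/N$ and $Z=[Y,y_0]$.

### A. The Limiting Spectrum

By [14], the ESD of $Z^TZ/N$ converges to a compactly supported law $\mu$. Its Stieltjes transform $m(z)=\int(x-z)^{-1}d\mu(x)$ solves

$$z=\psi(m(z)),\qquad \psi(v)=-\frac1v+\alpha\int\frac{t\,dF(t)}{1+tv}. \tag{4}$$

Gaussian concentration [13], applied given $\Sigma$, carries (A2) over from $(\Sigma,F)$ to $(Z^TZ/N,\mu)$.

We use two facts from [15].

- The function $m$ extends continuously from the upper half plane to $x>0$. Writing $m(x)=h(x)+i\pi\rho(x)$, we have $\mu=\rho\,dx+(1-\alpha)_+\delta_0$.
- If $v\ne0$ is real, $-1/v\notin\operatorname{supp}F$ and $\psi'(v)>0$, then $\psi(v)\notin\operatorname{supp}\mu$ and $m(\psi(v))=v$.

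The eigenvalues $\lambda_1\le\dots\le\lambda_M$ of $S$ satisfy

$$\frac1N\sum_i\delta_{\lambda_i}\to\nu:=\rho\,dx+(\alpha-1)_+\delta_0 ,$$

where $\nu$ has mass $\alpha$. The *bulk* is $\mathcal B=\{x>0:\rho(x)>0\}$. Comparison with a white Wishart matrix gives $\inf\mathcal B\ge\sigma^2(1-\sqrt\alpha)^2$. We call the model *regular* if $\alpha\le1$ or $\mathcal B$ is an interval.

**Lemma 1.**

(i) $m(x)\neq0$ for $x>0$. On $\mathcal B$, the function $1/(x|m(x)|^2)$ lies between the smallest and largest points of $\operatorname{supp}F$.

(ii) If $\alpha\le1$, then $m<0$ on $(0,\infty)\setminus\mathcal B$. If $\alpha>1$ and $a=\inf\mathcal B$, then $m>0$ on $[0,a]$, $m<0$ on $(a,\infty)\setminus\mathcal B$, and $|m|\le(\sqrt\alpha-1)/a$.

(iii) The i.i.d. model is regular.

*Proof.* (i) Since $|\psi(v)|\to\infty$ as $v\to0$, we have $m(x)\ne0$. The imaginary part of (4) and Fatou's lemma give

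$$\alpha\int\Big|\frac{tm}{1+tm}\Big|^2dF\le1 \tag{5}$$

for $x>0$, with equality on $\mathcal B$. Multiplying (4) by $m$ gives

$$zm=\alpha-1-\alpha\int\frac{dF}{1+tm}. \tag{6}$$

On $\mathcal B$, the imaginary part of (6) reads $x=\alpha\int t|1+tm|^{-2}dF$. Together with (5), this shows that $1/(x|m|^2)$ is a weighted mean of $t$.

(ii) If $m(x)>0$, then (4) holds at $x$ by continuity, and (6) forces $\alpha>1$. Let $\alpha>1$, and let $m_*>0$ give equality in (5). Since $|1+tm|\le1+t|m|$, inequality (5) implies $|m|\le m_*$.

The function $\psi$ increases from $-\infty$ on $(0,m_*]$ and then decreases to $0$. Hence $m(x)>0$ exactly for $x\le\psi(m_*)$, and continuity gives $\psi(m_*)=a$. By Cauchy–Schwarz,

$$am_*=-1+\alpha\int\frac{tm_*}{1+tm_*}dF\le\sqrt\alpha-1 .$$

(iii) Let $\alpha>1$, $x>a$, $x\notin\mathcal B$ and $u=-1/m(x)>0$. Then (5) reads $\alpha\int t^2(t-u)^{-2}dF\le1$. The integral exceeds $1$ for $u<\sigma^2$ and diverges for $u\in[\sigma^2,\sigma^2+4]$. So $u>\sigma^2+4$, where the integral is strictly decreasing in $u$. Thus $\psi'>0$ on $(m(x),0)$, and $\psi$ maps this interval onto $(x,\infty)$. No point of $\mathcal B$ lies beyond $x$. ∎

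### B. Spectral Shift Ansatz

Let $\mathcal X_\Lambda$ be the set of measurable $\xi:[0,\infty)\to[0,1]$ that vanish beyond $\Lambda$, modulo null sets, and let $\mathcal X=\bigcup_\Lambda\mathcal X_\Lambda$. The metric

$$d(\xi,\xi')=\sup_x\Big|\int_0^x(\xi-\xi')\Big|$$

induces the weak-* topology on each $\mathcal X_\Lambda$, which is compact.

By the exponential representation of Herglotz functions [9], every $\xi\in\mathcal X_\Lambda$ determines positive measures $\omega_\xi$ and $\tilde\omega_\xi$ on $[0,\Lambda]$ through

$$\Phi_\xi(z):=\exp\int\frac{\xi(x)\,dx}{x-z}=1+\int\frac{d\omega_\xi(x)}{x-z},\qquad-\frac1{z\Phi_\xi(z)}=\int\frac{d\tilde\omega_\xi(x)}{x-z}. \tag{7}$$

Their masses are $r(\xi)=\int\xi$ and $1$, respectively. Both maps are injective and weakly continuous on $\mathcal X_\Lambda$, hence homeomorphisms onto their images.

For a vector $y$, the eigenvalues $\lambda_i'$ of $S+yy^T/N$ satisfy $\lambda_i\le\lambda_i'\le\lambda_{i+1}$, with $\lambda_{M+1}=\infty$. The *spectral shift* of $(Y,y)$ is the indicator function $\xi_y$ of $\bigcup_i[\lambda_i,\lambda_i')$. Then

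$$\Phi_{\xi_y}(z)=\prod_i\frac{\lambda_i'-z}{\lambda_i-z}=1+\frac1Ny^T(S-z)^{-1}y .$$

Hence $\omega_{\xi_y}=\frac1N\sum_i(u_i^Ty)^2\delta_{\lambda_i}$, where $u_i$ are orthonormal eigenvectors of $S$. After normalization to mass one, this is called the spectral measure of $(S,y)$. By Cramer's rule, the last diagonal entry of $(Z^TZ/N-z)^{-1}$ is $-1/(z\Phi_{\xi_{y_0}}(z))$. So $\tilde\omega_{\xi_{y_0}}$ is the spectral measure of $(Z^TZ/N,e_{N+1})$.

One function thus describes two spectral measures. Rotations of the antennas control the first for a wrong user, and rotations of the time slots control the second for the sender.

**Lemma 2.** There is $\xi_\circ\in\mathcal X$ with $\Phi_{\xi_\circ}(z)=-1/(zm(z))$, and $\xi_{y_0}\to\xi_\circ$ in probability. In (1), this remains true if the sender's symbols are i.i.d. from a fixed law with mean zero, variance one and finite fourth moment.

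*Proof.* In both cases the columns of $Z$ are i.i.d. given the channel. If $\|\Sigma\|$ and $\|A\|$ are bounded, then $y_0^TAy_0$ has conditional mean $\operatorname{tr}\Sigma A$ and variance $O(M)$. By [16], this variance bound implies that the ESD of $Z^TZ/N$ converges to $\mu$ also for non-Gaussian symbols. By [17], $\|Z\|^2\le\Lambda N$ with probability tending to one, for some $\Lambda$.

Fix $z<0$ and put $\varphi=1+\frac1N\operatorname{tr}\Sigma(ZZ^T/N-z)^{-1}$. The variance bound and the rank-one resolvent bound give $\Phi_{\xi_{y_0}}(z)-\varphi\to0$ in probability. So the last diagonal entry of $(Z^TZ/N-z)^{-1}$ differs from $-1/(z\varphi)$ by $o(1)$ in $L^1$, both being bounded.

Since $\varphi$ is symmetric in the columns of $Z$, the same holds for every diagonal entry, and thus for their average. That average tends to $m(z)$. Therefore $\Phi_{\xi_{y_0}}(z)\to-1/(zm(z))$ for all $z<0$. Compactness of $\mathcal X_\Lambda$ completes the proof. ∎

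It follows that $\tilde\omega_{\xi_\circ}=\mu$ and $\pi\xi_\circ=\arg(-\overline m)$. Here and below, arguments are taken in $[0,\pi]$. Stieltjes inversion gives $\omega_{\xi_\circ}=w\nu$, where

$$w(x)=\frac1{x|m(x)|^2}\ \text{ on }\mathcal B,\qquad w(0)=\frac1{(\alpha-1)m(0)}\ \text{ if }\alpha>1 . \tag{8}$$

For $\alpha\le1$ there is no atom at $0$, because (6) forces $m(z)\to\infty$ as $z\uparrow0$. The function $w$ is the shrinkage function of [12].

With $\mathrm{KL}$ denoting relative entropy, define

$$V(\xi)=\frac1{2\alpha}\int\log\frac{d\omega_\xi}{d\nu}\,d\nu,\qquad J(\xi)=\frac1{2\alpha}\mathrm{KL}(\mu\,\|\,\tilde\omega_\xi),$$

$$I(\xi)=\frac12\mathrm{KL}\Big(\frac\nu\alpha\,\Big\|\,\frac{\omega_\xi}{r(\xi)}\Big)=\frac12\log\frac{r(\xi)}\alpha-V(\xi).$$

The derivative is that of the absolutely continuous part. We have $J(0)=\infty$ and set $I(0)=0$. Both $I$ and $J$ are nonnegative and lower semicontinuous on $\mathcal X_\Lambda$, and $J$ vanishes only at $\xi_\circ$. Put

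$$C=I(\xi_\circ)=\frac12\log t_1-\frac1{2\alpha}\int\log w\,d\nu . \tag{9}$$

Here we used that $\omega_{\xi_\circ}$ has mass $\alpha t_1$, which follows by expanding (4) at infinity. The same expansion shows that the two laws compared in $I(\xi_\circ)$ have means $t_1$ and $\kappa t_1$. Hence $C>0$.

**Proposition 1 (Sum rules).** For $\xi\in\mathcal X$ let $\eta=\xi-\xi_\circ$. Let $\ell=\rho\log(\sin\pi\xi_\circ/\sin\pi\xi)$ on $\mathcal B$, and $\ell=0$ elsewhere. Then, with values in $(-\infty,\infty]$,

$$2\alpha J(\xi)=\int_0^\infty(\ell-h\eta)\,dx, \tag{10}$$

$$2\alpha\big(V(\xi_\circ)-V(\xi)\big)=\int_0^\infty\Big(\ell+\Big(h+\frac{1-\alpha}x\Big)\eta\Big)dx . \tag{11}$$

*Proof.* Let $\mathcal Hf(x)=\mathrm{p.v.}\int f(u)(u-x)^{-1}du$. For almost every $x$, $\Phi_\xi(x+i0)=e^{\mathcal H\xi+i\pi\xi}$. Taking imaginary parts in (7), we get almost everywhere on $\mathcal B$

$$\rho\log\frac{d\omega_\xi}{d\omega_{\xi_\circ}}=-\ell+\rho\,\mathcal H\eta,\qquad\rho\log\frac{d\tilde\omega_\xi}{d\mu}=-\ell-\rho\,\mathcal H\eta .$$

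By Lemma 1(i), $|m|=O(x^{-1/2})$ on $\mathcal B$. So $\ell\ge\rho\log(\pi\rho/|m|)\ge-|m|$ has an integrable negative part, and $\rho\in L^{3/2}$. Since $\eta\in L^3$, antisymmetry of the Hilbert transform gives

$$\int\rho\,\mathcal H\eta=-\int\eta\,\mathcal H\rho,\qquad\text{where }\ \mathcal H\rho=h+\frac{(1-\alpha)_+}x .$$

It remains to add the atoms at zero. By (7), those of $\omega_\xi$ and $\tilde\omega_\xi$ are the limits of $u\Phi_\xi(-u)$ and $1/\Phi_\xi(-u)$ as $u\downarrow0$. For $\alpha\ne1$, the function $\xi_\circ$ is identically $0$ or identically $1$ near zero. So $\eta$ has constant sign there, and monotone convergence applies. It gives

$$\log\frac{\omega_\xi(\{0\})}{\omega_{\xi_\circ}(\{0\})}=\int\frac\eta x\quad(\alpha>1),\qquad\log\frac{\tilde\omega_\xi(\{0\})}{\mu(\{0\})}=-\int\frac\eta x\quad(\alpha<1).$$

Adding these terms with the weights $\alpha-1$ and $1-\alpha$, respectively, yields (11) and (10). ∎

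### C. The Variational Problem

For $s\in[0,1]$ and $\gamma>0$ put

$$\zeta(x)=s\Big(\gamma+\frac{1-\alpha}x+m(x)\Big)-\overline{m(x)},$$

$$\begin{aligned}E_0(s,\gamma)={}&s\Big(C+\frac{\gamma t_1-1-\log(\gamma t_1)}2\Big)\\&+\frac1{2\pi\alpha}\int_0^\infty\Big[\operatorname{Im}\zeta\,\log\frac{|\zeta|}{(1+s)|m|}+\operatorname{Re}\zeta\,\big(\arg\zeta-\arg(-\overline m)\big)\Big]dx .\end{aligned} \tag{12}$$

The integrand is zero where $\zeta=0$. Define

$$E(R)=\inf_{\gamma>0}\ \max_{0\le s\le1}\ \big[E_0(s,\gamma)-sR\big]. \tag{13}$$

For $\Lambda\ge\sup\mathcal B$, let

$$E_\Lambda(R)=\min_{\xi\in\mathcal X_\Lambda}\ J(\xi)+[I(\xi)-R]_+ .$$

The minimum exists by compactness, and it is positive exactly when $R<C$. Let $\mathcal D\subset\mathcal X$ be the set on which $J$ and $V$ are finite. Let $\mathcal D_\circ$ consist of those $\xi\in\mathcal D$ that equal $\xi_\circ$ outside $\mathcal B$. These are the shifts which require no outlying eigenvalue.

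**Proposition 2.** We have $\inf_\Lambda E_\Lambda(R)=E(R)$. In a regular model, every minimizer in the definition of $E_\Lambda(R)$ lies in $\mathcal D_\circ$, and hence $E_\Lambda(R)=E(R)$.

*Proof.* Put $I_\gamma=\frac12(\gamma r/\alpha-1-\log\gamma)-V$. On $\mathcal D$ we have $I=\min_\gamma I_\gamma$, with the minimum at $\gamma=\alpha/r$. By Proposition 1, $\mathcal D$ is convex, $J$ and $I_\gamma$ are convex on it, and

$$J(\xi)+sI_\gamma(\xi)=sI_\gamma(\xi_\circ)+\frac1{2\alpha}\int\big[(1+s)\ell+\eta\operatorname{Re}\zeta\big]dx . \tag{14}$$

Since $\operatorname{Im}\zeta=(1+s)\pi\rho$, the integrand has the unique pointwise minimizer $\pi\xi=\arg\zeta$ wherever $\zeta\ne0$. Where $\zeta=0$ we take $\xi=\xi_\circ$. This function has bounded support, as $\zeta>0$ for large $x$. It lies in $\mathcal D$: for $s=0$ it is $\xi_\circ$, and for $s>0$ it makes (14) finite. Substituting it gives $E_0(s,\gamma)$.

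Now $J+[I_\gamma-R]_+=\max_s\,[J+s(I_\gamma-R)]$. The bracket is convex in $\xi$ and affine in $s\in[0,1]$, so Fan's minimax theorem [18] allows us to exchange $\inf_\xi$ and $\max_s$. Taking the infimum over $\gamma$ proves the first claim.

Let $\xi^*$ attain $E_\Lambda(R)$, and put $\gamma=\alpha/r(\xi^*)$. Then $\xi^*$ also minimizes $J+[I_\gamma-R]_+$ on $\mathcal D\cap\mathcal X_\Lambda$. By the minimax theorem, it minimizes (14) on this set for some $s$. Therefore $\pi\xi^*=\arg\zeta$ almost everywhere on $[0,\Lambda]\cap\{\zeta\ne0\}$. Outside $\mathcal B$,

$$\zeta(x)=s\Big(\gamma-\frac{\alpha-1}x\Big)-(1-s)m(x). \tag{15}$$

If $\alpha\le1$, this is positive by Lemma 1(ii). So $\xi^*=0=\xi_\circ$ outside $\mathcal B$.

Let $\alpha>1$ and $\mathcal B=(a,b)$. Put $x_*=(\alpha-1)/\gamma$, so that

$$r(\xi^*)=x_*+1/\gamma . \tag{16}$$

If $x_*>b$, then (15) gives $\xi^*=0$ beyond $x_*$. This implies $r(\xi^*)\le x_*$ and contradicts (16).

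If $x_*<a$, then (15) gives $\xi^*=1$ on $(0,x_*)$, and Lemma 1(ii) gives $\gamma>(\alpha-1)/a>2|m|$. On $\mathcal B$ we then have $\operatorname{Re}\zeta\le(1+s)\gamma/2$ and $2\pi\rho/\gamma<1$. Hence

$$\pi\xi^*\ge\arctan(2\pi\rho/\gamma)>\pi\rho/\gamma .$$

Since $\int\rho=1$, this again contradicts (16).

Thus $a\le x_*\le b$. By (15), $\zeta<0$ on $(0,a)$ and $\zeta>0$ on $(b,\infty)$, so $\xi^*\in\mathcal D_\circ$. Finally, $\mathcal D_\circ\subset\mathcal X_\Lambda$ for every $\Lambda\ge\sup\mathcal B$, so $E_\Lambda$ does not depend on $\Lambda$. ∎

### D. The Smallest Ellipsoid Classifier

**Lemma 3.**

(i) If the law of $A$ is orthogonally invariant, $y\ne0$ is fixed and $0<\theta<1$, then
$$\mathbb E\,e^{\theta T(A,y)}\le\big(2/(1-\theta)\big)^{\sqrt n+2}.$$

(ii) Let $(A,y)$ be a deterministic sequence with $\|A\|$ bounded. If the ESD tends to $P$ and the spectral measure tends to $Q$, then $\liminf\frac2nT(A,y)\ge\mathrm{KL}(P\|Q)$.

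*Proof.* (i) By invariance we may fix $A$ and take $y$ standard Gaussian. Then the $\chi_j=\|P_jy\|^2$ are independent chi-square variables. From $\log u\le u-1$ we get

$$T\le\sum_jU_j,\qquad U_j=\tfrac12\big(\chi_j-d_j-d_j\log(\chi_j/d_j)\big).$$

Chernoff's bound for the two tails of $\chi_j$ gives $\Pr(U_j\ge u)\le2e^{-u}$. Hence $\mathbb Ee^{\theta U_j}\le2/(1-\theta)$. There are at most $\sqrt n+2$ groups.

(ii) The quantity $2T/n$ is the relative entropy of $(d_j/n)$ with respect to $(\|P_jy\|^2/\|y\|^2)$. Let $f$ be Lipschitz, and let $f_j$ be its minimum over the eigenvalues in group $j$. The variational formula for relative entropy gives

$$\frac2nT\ge\sum_j\frac{d_j}nf_j-\log\sum_j\frac{\|P_jy\|^2}{\|y\|^2}e^{f_j}\ge\int f\,dP-\log\int e^fdQ-o(1).$$

The last step holds because the oscillations of $f$ over the groups have a bounded sum, the kernel has no oscillation, and all other groups have $d_j/n=O(n^{-1/2})$. Take the supremum over $f$. ∎

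**Proposition 3 (Achievability).** For every $c>0$ there is $\Lambda$ such that

$$P_e^{\rm SEC}\le e^{-cM}+e^{-ME_\Lambda(R)+o(M)} .$$

*Proof.* Put $\theta=1-1/M$, $T=T(S,y_0)$ and $\tilde T=T(Z^TZ/N,e_{N+1})$. For $k\ne l$, the matrix $Y_kY_k^T$ is orthogonally invariant and independent of $Z$. Lemma 3(i), Markov's inequality and the union bound give

$$\Pr(\text{error}\,|\,Z)\le\min\{1,Ke^{-\theta T+o(M)}\}\le e^{-\theta[T-\log K]_++o(M)}. \tag{17}$$

Given $\Sigma$, the columns of $Z$ are i.i.d. centered Gaussian. So $Z^TZ$ is also orthogonally invariant, and $\mathbb Ee^{\theta\tilde T}=e^{o(M)}$.

Choose $\Lambda$ and an event $\mathcal G$ of probability at least $1-e^{-cM}$ on which $\|Z\|^2\le\Lambda N$ and the ESD of $Z^TZ/N$ is within $o(1)$ of $\mu$. Any sequence of outcomes in $\mathcal G$ has a subsequence along which $\xi_{y_0}$ tends to some $\xi\in\mathcal X_\Lambda$. Along it, Lemma 3(ii) gives $\liminf T/M\ge I(\xi)$ and $\liminf\tilde T/M\ge J(\xi)$. Hence, uniformly on $\mathcal G$,

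$$\tilde T+[T-\log K]_+\ge ME_\Lambda(R)-o(M).$$

On $\mathcal G$, the right side of (17) is therefore at most $e^{\theta\tilde T-ME_\Lambda(R)+o(M)}$. Take expectations. ∎

### E. The Bayes Classifier

In this subsection, volumes, densities and $dy$ refer to Lebesgue measure divided by $(2\pi e)^{M/2}$. Comparison with a Gaussian integral gives, for $f_i>0$,

$$\operatorname{vol}\Big\{y:\sum_if_iy_i^2\le c\Big\}\le\exp\frac12\Big(c-M-\sum_i\log f_i\Big). \tag{18}$$

In particular, the ball $\|y\|^2\le Mu$ has volume at most $u^{M/2}$.

A deterministic sequence of matrices $Y$, possibly along a subsequence of dimensions, is *admissible* if $\|S\|$ is bounded and $\frac1N\sum_i\delta_{\lambda_i}\to\nu$.

**Lemma 4.** Let $Y$ be admissible.

(i) For $\xi\in\mathcal D_\circ$ and $\delta>0$, we have $\operatorname{vol}\{y:d(\xi_y,\xi)<\delta\}\ge e^{MV(\xi)-o(M)}$.

(ii) For $\delta_M\to0$, we have $\operatorname{vol}\{y:d(\xi_y,\xi_\circ)\le\delta_M\}\le e^{MV(\xi_\circ)+o(M)}$.

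*Proof.* (i) Since $\xi=\xi_\circ$ outside $\mathcal B$, the function $\Phi_\xi$ is analytic off $\operatorname{supp}\nu$. So $\omega_\xi$ is supported in $\operatorname{supp}\nu$.

Cover all spectra by finitely many short disjoint intervals $A_j$ whose endpoints carry no mass of $\nu$ or $\omega_\xi$. If $\nu(A_j)>0$, put $c_j=\omega_\xi(A_j)/\nu(A_j)$. This is positive because $V(\xi)$ is finite. Otherwise $\omega_\xi(A_j)=0$, and we put $c_j=1$.

Draw the coordinates $u_i^Ty$ independently from $\mathcal N(0,c_j)$, where $\lambda_i\in A_j$. Then $\omega_{\xi_y}(A_j)\to\omega_\xi(A_j)$ in probability. If the intervals are short enough, it follows that $d(\xi_y,\xi)<\delta$ with probability tending to one.

By the law of large numbers, the density at the drawn point is $\exp(-\frac N2\sum_j\nu(A_j)\log c_j+o(M))$ with probability tending to one. Jensen's inequality gives $\sum_j\nu(A_j)\log c_j\ge2\alpha V(\xi)$, and the bound follows.

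(ii) For continuous $f>0$, the set lies in the ellipsoid $\int f\,d\omega_{\xi_y}\le\int fw\,d\nu+o(1)$. By (18), its volume is at most $\exp(\frac N2\int(fw-1-\log f)\,d\nu+o(M))$. By Lemma 1(i), $w$ is bounded above and away from zero. Let $f\to1/w$ in $L^1(\nu)$ within the corresponding bounds. ∎

Call a sequence $(Y,y^\circ)$ *typical* if $Y$ is admissible, $\xi_{y^\circ}\to\xi_\circ$ and $p(y^\circ|Y)\ge e^{-MV(\xi_\circ)-o(M)}$. One typical test vector suffices to control the likelihood of exponentially rare ones.

**Proposition 4 (Bayes likelihood).** Let $(Y,y^\circ)$ be typical. Then $p(y^\circ|Y)=e^{-MV(\xi_\circ)+o(M)}$. If moreover $\xi_y\to\xi\in\mathcal D_\circ$, then

$$p(y|Y)\ge e^{-M(V(\xi)+J(\xi))-o(M)} .$$

*Proof.* By (A1), $\log p(y|Y)$ equals $f(\lambda')$ plus a function of $Y$ alone, where

$$f(x)=\log\mathbb E\Big[(\det\Sigma)^{-(N+1)/2}\exp\Big(-\frac N2\sum_ix_i(\Sigma^{-1})_{ii}\Big)\Big].$$

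The function $f$ is smooth, convex and symmetric. By (A3), its partial derivatives lie in $[-N/(2\sigma^2),0]$. Convexity and symmetry imply that $\partial_if(x)$ is nondecreasing in $i$ when $x_1\le\dots\le x_M$.

Evaluate the gradient at the eigenvalues $\lambda'$ that belong to $y^\circ$. Let $\phi_M=\partial_if/M$ on $[\lambda_i,\lambda_{i+1})$, extended by $\partial_1f/M$ below $\lambda_1$. The tangent inequality for $f$ becomes, for every $y$,

$$\frac1M\log p(y|Y)\ge\frac1M\log p(y^\circ|Y)+\int\phi_M\,(\xi_y-\xi_{y^\circ}). \tag{19}$$

The $\phi_M$ are monotone and uniformly bounded. Integration by parts therefore gives $|\int\phi_M(\xi-\xi')|\le c_0\,d(\xi,\xi')$, with $c_0$ independent of $M$.

It suffices to prove the claims along a further subsequence of any subsequence. By Helly's theorem we may assume that $\phi_M\to\phi$ pointwise, and that $\frac1M\log p(y^\circ|Y)\to c\in[-V(\xi_\circ),\infty]$.

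Fix $\xi\in\mathcal D_\circ$. The integral of $p(\cdot|Y)$ over $\{d(\xi_y,\xi)<\delta\}$ is at most one. Insert (19) and Lemma 4(i), and let $\delta\downarrow0$. This gives

$$c+V(\xi)+\int\phi\,(\xi-\xi_\circ)\le0 . \tag{20}$$

The choice $\xi=\xi_\circ$ shows that $c=-V(\xi_\circ)$, which is the first claim.

The left side of (20) is thus maximal at $\xi_\circ$. On compact subsets of $\mathcal B$, the function $\xi_\circ$ stays away from $0$ and $1$, so small bounded perturbations of either sign are allowed there. Differentiating (11), and using $\pi\rho\cot\pi\xi_\circ=-h$, we obtain

$$2\alpha\phi=2h+\frac{1-\alpha}x\quad\text{almost everywhere on }\mathcal B .$$

For $\xi\in\mathcal D_\circ$, subtracting (10) from (11) now gives

$$\int\phi\,(\xi-\xi_\circ)=V(\xi_\circ)-V(\xi)-J(\xi).$$

Inserting this into (19) proves the second claim. ∎

**Proposition 5 (Converse).** If $R>C$, then $P_e^{\rm Bayes}\to1$. For every $R$ and every $\xi\in\mathcal D_\circ$,

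$$P_e^{\rm Bayes}\ge e^{-M(J(\xi)+[I(\xi)-R]_+)-o(M)} .$$

*Proof.* Choose $\Lambda$ and $\delta_M\to0$ such that the following holds with probability tending to one: $\|S\|\le\Lambda$, the ESD of $S$ is within $\delta_M$ of $\nu/\alpha$, and $d(\xi_{y_0},\xi_\circ)\le\delta_M$.

Lemma 4 holds along every admissible sequence, hence uniformly over these $Y$. Let $\mathsf V_M=e^{MV(\xi_\circ)+o(M)}$ be the uniform bound in part (ii). Discarding the pairs with $p(y_0|Y)<1/(M\mathsf V_M)$ costs probability at most $1/M$. The set $\mathcal T_M$ of remaining pairs has probability tending to one, and every sequence drawn from these sets is typical.

Uniformly on $\mathcal T_M$ we have $\|y\|^2\le M(t_1+o(1))$ and, by Proposition 4, $p(y|Y)\le e^{-MV(\xi_\circ)+o(M)}$. Therefore

$$1-P_e^{\rm Bayes}\le o(1)+\frac1K\mathbb E\int\max_k\big[p(y|Y_k)\mathbb 1_{\mathcal T_M}(Y_k,y)\big]dy\le o(1)+\frac{e^{MC+o(M)}}K .$$

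This proves the first claim.

Now fix $\xi\in\mathcal D_\circ$ and $\epsilon>0$, and write $V,I,J,r$ for the values at $\xi$. Let $\mathcal Y_M$ be the set of $Y$ with $\Pr(\mathcal T_M|Y)>0$. Its probability tends to one. There is $\delta>0$ such that, for large $M$, the conditions $Y\in\mathcal Y_M$ and $d(\xi_y,\xi)<\delta$ imply

$$p(y|Y)\ge p_*:=e^{-M(V+J+\epsilon)},\qquad\|y\|^2\le Me^{2\epsilon}r/\alpha .$$

If the first bound failed for every $\delta$, a diagonal sequence would violate Proposition 4. The second follows from $\|y\|^2=Nr(\xi_y)$.

For fixed $y$, let $q(y)=\Pr(Y\in\mathcal Y_M,\ d(\xi_y,\xi)<\delta)$. Lemma 4(i) and Fubini's theorem give $\int q\,dy\ge e^{M(V-\epsilon)}$. Also, $q$ vanishes outside a ball of volume at most $e^{M(V+I+\epsilon)}$. Hence

$$\int_{q\ge q_*}q\,dy\ge\tfrac12e^{M(V-\epsilon)},\qquad q_*:=\tfrac12e^{-M(I+2\epsilon)} .$$

The number $n_y$ of users who satisfy the two conditions is binomial with parameters $K$ and $q(y)$. For $K\ge2$,

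$$\mathbb E[n_y-1]_+\ge\tfrac12\mathbb E[n_y\mathbb 1_{n_y\ge2}]=\tfrac12Kq\big(1-(1-q)^{K-1}\big)\ge\tfrac18Kq\min\{1,Kq\}.$$

It follows that

$$\begin{aligned}P_e^{\rm Bayes}&=\frac1K\mathbb E\int\Big(\sum_kp(y|Y_k)-\max_kp(y|Y_k)\Big)dy\\&\ge\frac{p_*}K\int\mathbb E[n_y-1]_+\,dy\ \ge\ \frac1{16}e^{-M(J+2\epsilon)}\min\{1,Kq_*\}.\end{aligned}$$

Let $\epsilon\downarrow0$. ∎

### F. The Nearest Convex Hull Classifier

Here (A3) is not needed. We assume only that $N/\sqrt M\to\infty$ and $\log N=o(M)$, and we put

$$\tau=\sqrt{2\log(N/\sqrt M)},\qquad L=\tau\sqrt M . \tag{21}$$

Then $L=o(M)$, and each of $\sqrt M$, $\tau^2$ and $\log N$ is $o(L)$. An event is *negligible* if, for every $c$, its probability is eventually below $e^{-cL}$. Minimizing (3) is the same as maximizing the *gain*

$$G=\|y\|^2-\min_{v\in\Delta}\|y-Yv\|^2=\max_{v\in\Delta}\big(2y^TYv-\|Yv\|^2\big).$$

**Proposition 6 (Tails of the gain).** Let $\Sigma$ and $y$ be deterministic, with $\|\Sigma\|\le\Lambda$, $\operatorname{tr}\Sigma/M\to1$ and $s_M^2:=y^T\Sigma y/M\to s^2$, where $s>0$. Let $Y$ have $N$ independent $\mathcal N(0,\Sigma)$ columns. For $u<s$, the event $G\le2uL$ is negligible. For $u>s$,

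$$\frac1L\log\Pr(G\ge2uL)\to-\frac{u-s}{s^2}.$$

*Proof.* Fix a small $\epsilon>0$. Write $Y^Ty=\sqrt M s_Mg$, where $g$ is standard Gaussian in $\mathbb R^N$.

*Upper bound on $G$.* For fixed $v$, Bernstein's inequality gives $|\|Yv\|^2-M\|v\|^2|\le\frac\epsilon2M\|v\|^2$ except with probability $2e^{-c_\epsilon M}$. Let $q=\lfloor c_\epsilon M/(2\log 9N)\rfloor$, which tends to infinity. Take a union bound over $\frac14$-nets of the unit spheres of the coordinate subspaces of dimension $\min\{q,N\}$. These nets have at most $(9N)^q$ points in total. Outside a negligible event, the quadratic form

$$Q(v)=\|Yv\|^2-(1-\epsilon)M\|v\|^2$$

then satisfies $0\le Q(v)\le2M\|v\|^2$ for all $q$-sparse $v$.

We pass to all of $\Delta$ by Maurey's sampling argument, as in [19]. For $v\in\Delta$, let $\hat v$ be the empirical distribution of $q$ indices drawn independently from $v$. Then

$$0\le\mathbb EQ(\hat v)=\Big(1-\frac1q\Big)Q(v)+\frac1q\sum_iv_iQ(e_i).$$

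So $Q\ge-2M/(q-1)=-o(L)$ on $\Delta$. Using $g_i\le\tau+[g_i-\tau]_+$ and maximizing over each $v_i$ separately, we get

$$G\le2s_ML+\frac{s_M^2}{1-\epsilon}\sum_i[g_i-\tau]_+^2+o(L).$$

For $0<\theta<\frac12$,

$$\mathbb Ee^{\theta[g_i-\tau]_+^2}\le1+c_\theta e^{-\tau^2/2}=1+c_\theta\sqrt M/N .$$

So the sum exceeds $x$ with probability at most $e^{-\theta x+o(L)}$. Letting $\epsilon\downarrow0$ and $\theta\uparrow\frac12$ gives the upper bound on $\Pr(G\ge2uL)$.

*Lower bound on $G$.* The number of indices $i\ge2$ with $g_i\in[(1-\epsilon)\tau,\tau]$ is binomial. For large $M$ its mean is at least $\frac12\sqrt Me^{\epsilon\tau^2/2}\gg L$. Outside a negligible event there are thus at least $\lceil\sqrt M\rceil$ such indices.

Let $\beta\ge0$ with $\beta^2=O(L)$, and suppose that $\beta=0$ or $g_1\in[\beta,\beta+1]$. Put $v_1=s\beta/\sqrt M=o(1)$, and spread the remaining weight evenly over the first $\lceil\sqrt M\rceil$ of these indices. Then

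$$2y^TYv\ge2s^2\beta^2+2s(1-\epsilon)L-o(L),\qquad M\|v\|^2\le s^2\beta^2+\sqrt M,\qquad g^Tv=O(\tau).$$

Decompose $Y=\Sigma yg^T/(\sqrt Ms_M)+Y^\perp$. The matrix $Y^\perp$ is independent of $g$, and its columns are i.i.d. centered Gaussian with covariance at most $\Sigma$. As $v$ depends only on $g$,

$$\|Yv\|\le\sqrt\Lambda\,|g^Tv|+\sqrt{(1+\epsilon)M}\,\|v\|,$$

except with conditional probability exponentially small in $M$. Hence

$$G\ge(1-\epsilon)(2sL+s^2\beta^2)-o(L).$$

The choice $\beta=0$ proves the claim for $u<s$. For $u>s$, choose $\beta$ such that $(1-\epsilon)(2sL+s^2\beta^2)=2(u+\epsilon)L$. The event $g_1\in[\beta,\beta+1]$ has probability $e^{-\beta^2/2-o(L)}$. Letting $\epsilon\downarrow0$ gives the matching lower bound. ∎

## IV. Results

**Theorem 1 (Capacity).** Assume (A1)–(A3), and let $C>0$ be given by (8) and (9).

(i) If $R<C$, the error probability of the SEC decays exponentially in $M$.

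(ii) If $R>C$, the error probability of every classifier tends to one.

(iii) In (1), let the sender's symbols be i.i.d. from any fixed law with mean zero, variance one and finite fourth moment. Let the other users send arbitrary training symbols, chosen independently of the channels and the noise. If $R<C$, the SEC identifies the sender with probability tending to one.

*Proof.* Part (i) follows from Proposition 3, since $E_\Lambda(R)>0$. Part (ii) is contained in Proposition 5.

For (iii), the matrices $Y_kY_k^T$ are orthogonally invariant for any training symbols, so (17) still holds. Lemma 2, the norm and ESD statements in its proof, and Lemma 3(ii) give $T/M\ge C-o(1)$ with probability tending to one. So the right side of (17) tends to zero in probability. ∎

By (ii) and (iii), $C$ is the largest rate that can be guaranteed over this class of modulations, and Gaussian signals are a worst case.

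**Theorem 2 (Reliability function).** Assume (A1)–(A3) and that the model is regular. This includes the i.i.d. model for every $\sigma>0$ and $\alpha\in(0,\infty)$. If $K\ge2$ and $M^{-1}\log K\to R\in[0,\infty)$, then

$$\lim_{M\to\infty}-\frac1M\log P_e^{\rm Bayes}=\lim_{M\to\infty}-\frac1M\log P_e^{\rm SEC}=E(R),$$

with $E(R)$ given by (12) and (13). Moreover, $E(R)>0$ exactly when $R<C$.

*Proof.* Propositions 2 and 3, with $c>E(R)$, give $P_e^{\rm SEC}\le e^{-ME(R)+o(M)}$. By Proposition 2, $E(R)=E_\Lambda(R)$ is attained at some $\xi\in\mathcal D_\circ$. Proposition 5 then gives $P_e^{\rm Bayes}\ge e^{-ME(R)-o(M)}$. Since $P_e^{\rm Bayes}\le P_e^{\rm SEC}$, both limits follow. The positivity criterion is that of $E_\Lambda$, and the i.i.d. model is regular by Lemma 1(iii). ∎

For two users, $R=0$. Since $I_\gamma\ge0$, the maximum in (13) is then attained at $s=1$, where $\zeta=\gamma+(1-\alpha)/x+2\pi i\rho$. The two-user Bayes exponent thus requires only one-dimensional integrals and a scalar minimization.

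**Theorem 3 (Convex hulls).** Assume (A1), (A2), $N/\sqrt M\to\infty$ and $\log N=o(M)$. Let $L=\sqrt{2M\log(N/\sqrt M)}$, $K\ge2$ and $L^{-1}\log K\to c\in[0,\infty]$. If $c<\sqrt\kappa-1$, then

$$-\frac1L\log P_e^{\rm NCHC}\to\sqrt\kappa-1-c .$$

If $c>\sqrt\kappa-1$, then $P_e^{\rm NCHC}\to1$.

*Proof.* Rescale so that $t_1=1$. The error probability increases with $K$, so we may take $c<\infty$.

By (A1), (A2) and concentration of quadratic forms, $y_0^T\Sigma_ky_0/M$ concentrates at $\kappa$ for $k=l$ and at $1$ for $k\ne l$. Deviations of fixed size have probability exponentially small in $M$, whereas $\log K=o(M)$. So, outside a negligible event, the hypotheses of Proposition 6 hold uniformly over all users, with $s=\sqrt\kappa$ for the sender and $s=1$ otherwise. Condition on $l$, $y_0$ and the $\Sigma_k$. The gains are then independent.

Let $u_\pm=\sqrt\kappa\pm\epsilon$, with $u_->1$. The sender's gain exceeds $2u_-L$ outside a negligible event. The union bound gives

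$$P_e^{\rm NCHC}\le Ke^{-(u_--1)L+o(L)} .$$

The sender's gain is below $2u_+L$ with probability tending to one. Hence

$$P_e^{\rm NCHC}\ge(1-o(1))\Big[1-\big(1-e^{-(u_+-1)L-o(L)}\big)^{K-1}\Big].$$

Letting $\epsilon\downarrow0$ proves both claims. ∎

For $N$ proportional to $M$ we have $L\sim\sqrt{M\log M}$, whatever the value of $\alpha$. Theorem 3 allows $\sigma=0$, where $\kappa=2$. The two-user error floor observed in [1] is therefore

$$\exp\Big(-\big(\sqrt2-1+o(1)\big)\sqrt{M\log M}\Big).$$

The size of this floor is due to the classifier. By Theorem 1, the SEC has an error probability exponentially small in $M$ even if the BS adds noise of its own. Longer training does not give the NCHC a positive rate as long as $\log N=o(M)$.

The rate in Proposition 6 is linear in $u$, so the tail that causes errors is exponential rather than Gaussian. It is attained when a single training vector of a wrong user happens to be strongly correlated with $y_0$.

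## V. Conclusion

For i.i.d. Gaussian channels and signals with positive noise power, and training length proportional to the number of antennas, we determined the capacity and the reliability function of blind user identification. The SEC attains both without knowing any model parameter. The NCHC operates on the smaller scale $\sqrt{M\log M}$, on which its error exponent and user threshold were found exactly.

All results are first-order asymptotics, and no finite-size corrections are given. For other invariant channels with $\alpha>1$ and a disconnected bulk, the capacity is established, but $E(R)$ is only shown to be achievable. The Bayes exponent for a discrete constellation that is known to the BS also remains open.
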